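# Conditional particle filters with splice backward sampling for hypoelliptic diffusions with bounded potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward sampling keeps conditional particle filters efficient over long horizons, but it degenerates for finely discretised diffusions. Bridge backward sampling addresses this at the price of tractable bridges and transition densities. We show that neither is needed. We reconnect a trajectory to another particle by a Newton correction of its driving noise, and this step is allowed to fail. We analyse the resulting sampler, treating Newton roots as exact, for Euler discretisations of smooth, irreducible diffusions that satisfy the parabolic Hörmander condition and are weighted by bounded potentials. On the torus, for any fixed block length and any fixed number $N\ge2$ of particles, the sampler has a spectral gap that is uniform in the horizon and in all sufficiently fine meshes. A windowed version gives a trajectory accurate in total variation at the cost of a number of sweeps logarithmic in the horizon. On $\mathbb R^d$, with dissipative drift, bounded noise coefficient, bounded derivatives and an exponentially integrable initial law, polylogarithmically many sweeps suffice. These results follow from a general theorem on backward sampling with reconnections that succeed only occasionally.

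## 1. Introduction

The conditional particle filter (CPF) of Andrieu et al. (2010) is a standard tool for sampling the latent trajectory of a dynamic model. With backward sampling (Whiteley, 2010) or ancestor sampling (Lindsten et al., 2014), the number of particles need not grow with the number $T$ of time steps. Improving on Lee et al. (2020), Karjalainen et al. (2023) proved a horizon-uniform spectral gap and an $O(\log T)$ mixing time. They assume that the potentials and the one-step transition densities are bounded above and below, and that the number of particles exceeds a threshold determined by these bounds.

Such bounds cannot hold uniformly as the discretisation of a diffusion is refined. For a hypoelliptic diffusion, an Euler step need not have a density at all. Karppinen, Singh and Vihola (2024) therefore proposed *bridge backward sampling*, which combines infrequent resampling with changes of ancestry across whole blocks of time steps. They proved invariance and observed stability under refinement in experiments.

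Their method requires exact bridges and multi-step transition densities, which in practice means linear-Gaussian dynamics. Moving the nonlinearity into the potentials is not a general remedy. If the noise depends on the state, or a noiseless coordinate has nonlinear drift, the path law is typically singular with respect to that of a linear equation.

This leaves open whether general nonlinear diffusions admit a backward sampler that is provably stable in both mesh and horizon. We construct one under Hörmander's condition, irreducibility and bounded potentials. The starting point is a feature of the method of Karppinen et al.: new trajectories come from forward simulation, and bridges serve only to reconnect them. A segment that cannot be reconnected can therefore still be replaced, provided that a reconnection succeeds somewhat later.

The contributions are as follows.

- We define the CPF with *splice backward sampling* (CPF-SBS), in which the bridge is replaced by any symmetric reconnection that may fail (Section 3). Its adjoint makes all reconnections during the forward pass.
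- We prove a general convergence bound for every $N\ge2$ (Theorem 5). Besides bounded weights and stability of the model, it requires only that two independent prior paths can be reconnected with probability bounded away from zero.
- We construct a splice for diffusions from the Euler solver and its first derivatives (Section 5). For smooth irreducible Hörmander diffusions with bounded potentials, Theorem 8 gives a mesh- and horizon-uniform spectral gap on the torus. On $\mathbb R^d$ it gives mesh-uniform polylogarithmic bounds under growth and dissipativity conditions.

Several ingredients of the algorithm have precedents. Carter et al. (2014) and Lindsten et al. (2015) update an ancestor together with subsequent states by Markov chain Monte Carlo. Stanton and Beskos (2024) use guided bridges for backward sampling; in the hypoelliptic case these need an auxiliary process matched to the model (Bierkens et al., 2020). Dau and Chopin (2023) use couplings in place of transition densities in particle smoothers. Newton projection with a reverse check is due to Zappa et al. (2018), and Graham et al. (2022) apply it to the driving noise of a diffusion. Coupling by a perturbation of the noise is also familiar in ergodic theory (Shirikyan, 2017).

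Among other related results, Singh et al. (2017) prove horizon-uniform rates for blocked particle Gibbs under mixing assumptions. Recent work treats the validity of general conditional resamplings (Finke et al., 2026), Metropolised backward sampling (Corenflos, 2026) and exact bridge simulation (Blanchet et al., 2026). We know of no earlier convergence bound for a CPF on nonlinear hypoelliptic diffusions that is uniform in both mesh and horizon.

## 2. Preliminaries and notation

Let $\mathsf X$ be a standard Borel space. Starting from a fixed $x_0$, the prior dynamics are $x_i=F_i(x_{i-1},\xi_i)$ for $i=1,\dots,T$, with independent noises $\xi_i$ in standard Borel spaces. A random initial state is obtained by letting the first step draw it. Step $i$ carries a potential $G_i(x_{i-1})\in[e^{-o_i},1]$. All functions and kernels are measurable.

Fix a blocking sequence $0=T_0<\dots<T_n=T$. A *segment* $\omega$ of block $k$ consists of a state at time $T_{k-1}$ and the noises of the block. We write $\operatorname{end}\omega$ for its final state, $w_k(\omega)$ for the product of its potentials, and $M_k(x,d\omega)$ for its prior law from $x$. The target is the Feynman–Kac distribution
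$$
\pi(d\omega_{1:n})\propto\prod_{k=1}^n w_k(\omega_k)\,M_k(\operatorname{end}\omega_{k-1},d\omega_k),\qquad \operatorname{end}\omega_0:=x_0 .
$$
Put $\beta_n=1$ and $\beta_{k-1}(x)=\int w_k(\omega)\beta_k(\operatorname{end}\omega)M_k(x,d\omega)$. Under $\pi$, the segments form a Markov chain with kernels
$$
Q_k(x,d\omega)=\frac{w_k(\omega)\,\beta_k(\operatorname{end}\omega)}{\beta_{k-1}(x)}\,M_k(x,d\omega).
$$

The concatenations over blocks $s,\dots,t$ are denoted by $M_{s:t}$ and $Q_{s:t}$. These kernels act on functions on $\mathsf X$ through the final state. For a trajectory $X$, we write $X_k$ for its state at the end of block $k$. Finally, $[N]=\{1,\dots,N\}$ and $\operatorname{osc}f=\sup f-\inf f$.

## 3. Splice backward sampling

A resampling draws ancestors $A^{(1:N)}$ given the particle weights. It is unbiased if the expected number of offspring of each particle is $N$ times its normalised weight.

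**Assumption 1.** The sum of the $o_i$ over each block is at most $v$. Every resampling is unbiased, and its law is invariant under cyclic shifts of the vector $A^{(1:N)}$. The first resampling of each block is multinomial. At any other step $i$, the vector $A^{(1:N)}$ is a permutation of $[N]$ with probability at least $e^{-2No_i}$.

Both randomly shifted resamplings of Karppinen et al. (2024) may be used at the other steps. Killing resampling kills no particle with probability at least $e^{-No_i}$. Systematic resampling, in any order, leaves a given particle without offspring with probability at most $o_i$, so it qualifies when $No_i\le1/2$. The one multinomial step per block lets new paths branch from the reference even where the potentials are constant.

**Definition 2.** A *splice* for block $k$ is a sub-probability kernel $S_k(\omega,x';d\omega')$, concentrated on segments that start at $x'$ and end at $\operatorname{end}\omega$, such that for all $x,x'$,
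$$
J_k(x,x';d\omega,d\omega'):=M_k(x,d\omega)S_k(\omega,x';d\omega')=M_k(x',d\omega')S_k(\omega',x;d\omega).
$$
The missing mass of $S_k$ is called failure.

For example, suppose that the block transition density $m(y\mid x)$ and its bridges are tractable. Then one may draw a bridge from $x'$ to $y=\operatorname{end}\omega$ and accept it with probability $1\wedge m(y\mid x')/m(y\mid x)$.

Let $\mathbf x=x^{(1:N)}$ be a pool of particles and $\omega$ a segment starting at $x^{(a)}$. The *reconnection kernel* $R_k(\mathbf x,a,\omega;\cdot)$ draws $a'$ uniformly from $[N]$. If $a'=a$, it returns $(a,\omega)$, and we say that it *holds*. Otherwise it draws $\omega'\sim S_k(\omega,x^{(a')};\cdot)$ and returns $(a',\omega')$ with probability $1\wedge w_k(\omega')/w_k(\omega)$. On failure or rejection it returns $(a,\omega)$.

**Algorithm 1.** CPF-SBS, given a reference trajectory with noises $\xi^*_{1:T}$.

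1. Place $N$ particles at $x_0$ and draw the reference index $a$ uniformly.
2. For $i=1,\dots,T$:
   - Draw $b$ uniformly from $[N]$. Resample with weights $G_i(x_{i-1}^{(1:N)})$, conditionally on $A^{(b)}=a$.
   - Propagate offspring $b$ with the noise $\xi_i^*$, and the others with fresh independent noises. Set $a\leftarrow b$.
3. Draw $b_n$ uniformly from $[N]$.
4. For $k=n,\dots,1$, trace particle $b_k$ back through block $k$ to obtain an ancestor index $a$ and a segment $\omega$. Draw $(b_{k-1},\omega_k)\sim R_k(\mathbf x_{k-1},a,\omega;\cdot)$, where $\mathbf x_{k-1}$ is the pool at time $T_{k-1}$.
5. Output $\omega_{1:n}$.

We call one run a *sweep* and denote its transition kernel by $P$. A sweep costs $NT$ propagation steps and at most one splice per block. The following result is proved in Appendix A.

**Theorem 3.** *Under Assumption 1, and for any splices, $P$ leaves $\pi$ invariant.*

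The proof also identifies the adjoint $P^*$ of $P$ in $L^2(\pi)$. It applies $R_k$ to the reference just before filtering block $k$, and outputs the ancestral line of a uniformly chosen final particle. This is a forward-only variant of the kind anticipated by Karppinen et al.

## 4. Convergence when splices may fail

The next assumption asks for stability of the model and for occasional success of the splice.

**Assumption 4.** There are a function $L:\mathsf X\to[1,\infty)$, constants $\gamma,\varepsilon\in(0,1)$ and $c_1,c_2,c_3,p\ge1$, and an integer $m\ge1$ with the following properties.

(i) For all $s\le t$ and $x$, the density of $Q_{s:t}(x,\cdot)$ with respect to $M_{s:t}(x,\cdot)$ at a path ending in $y$ is at most $c_1^{t-s+1}L(x)^pL(y)^p$. The same bound holds for its reciprocal.

(ii) $\log Q_ke^L\le\gamma L+c_2$ for all $k$.

(iii) Let $1\le k\le n-m$ and $L(x)+L(x')\le4c_2/(1-\gamma)^2$. From the end of block $k$, run independent prior paths from $x$ for $m$ blocks and from $x'$ for $m-1$ blocks. Splice the last segment of the first path to the final state of the second. With probability at least $\varepsilon$, the splice succeeds and $L\le c_3$ at all block boundaries of both paths.

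Condition (iii) concerns an average over prior paths. It allows segments for which every splice fails, and these may have prior probability close to one.

**Theorem 5.** *Let $N\ge2$ and suppose that Assumptions 1 and 4 hold. There is $C<\infty$, depending only on $N$, $v$ and the constants in Assumption 4, such that for all $K\ge2$, $j\ge0$ and bounded $f$,*
$$
\operatorname{Var}_\pi(P^{*j}f)\le e^{-j/K^{C}}\operatorname{Var}_\pi f+CnK\epsilon_K(\operatorname{osc}f)^2, \tag{1}
$$
*where $\epsilon_K:=\max_{0\le k\le n}\pi(L(X_k)>K)\le Ce^{L(x_0)-K}$. If $L\le K$ everywhere, then*
$$
\operatorname{Var}_\pi(Pf)\le e^{-1/K^C}\operatorname{Var}_\pi f\qquad\text{for all }f\in L^2(\pi).
$$

The proof, in Appendix B, has two main steps. The first bounds the variance by the energy of short detours that branch from a trajectory and rejoin it by a splice. Such a move needs a favourable segment on its right, much like a move in the East model (Aldous and Diaconis, 2002). Our martingale argument is in the spirit of the constrained Poincaré inequality of Martinelli and Toninelli (2019).

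The second step shows that one sweep controls the energy of all these detours together, without losing a factor of $n$. It plays the role of the detectability lemma of Aharonov et al. (2009), but rests on regeneration of the particle system.

## 5. Nonlinear diffusions with path integral weights

Let $\mathsf X$ be $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or $\mathbb R^d$. Consider the Itô equation
$$
dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t),
$$
where $W$ is a $d'$-dimensional Brownian motion. Let $\sigma_1,\dots,\sigma_{d'}$ be the columns of $\sigma$, and let $\sigma_0$ be the Stratonovich drift.

**Assumption 6.**

(i) The coefficients are smooth, all their derivatives of positive order are bounded, and $\sigma$ is bounded.

(ii) The fields $\sigma_1,\dots,\sigma_{d'}$ and their iterated Lie brackets with $\sigma_0,\dots,\sigma_{d'}$ span $\mathbb R^d$ at every point.

(iii) For some $t_0>0$, $\mathbb P_x(X(t_0)\in O)>0$ for every $x$ and every non-empty open set $O$.

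(iv) If $\mathsf X=\mathbb R^d$, the initial law has a finite exponential moment. In this case also $\langle x,\mu(x)\rangle\le\lambda'-\lambda\langle x,x\rangle$ for some inner product and some $\lambda,\lambda'>0$.

One example is the movement model on $\mathbb T^3$ with a Brownian heading $\Theta$ and planar velocity $(\cos2\pi\Theta,\sin2\pi\Theta)$. Two brackets give (ii). Any displacement of length at most one is the sum of two legs of length $1/2$, so the support theorem gives (iii). Since the speed is finite, distant points cannot be joined by any bridge over a short block.

An example on $\mathbb R^2$ is the Langevin equation $dX^1=X^2dt$, $dX^2=(g(X^1)-X^1-X^2)dt+dW$, with $g$ smooth and bounded together with its derivatives.

Fix a block length $h>0$ and a mesh $\Delta$ such that $h/\Delta$ is an integer. Block 1 is a single unweighted step from $x_0=0$ that draws the initial state, and we take $S_1=0$. Each later block consists of $h/\Delta$ Euler steps
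$$
x\mapsto x+\Delta\mu(x)+\sqrt\Delta\,\sigma(x)\xi_i,\qquad\xi_i\sim N(0,I).
$$
The horizon is $(n-1)h$. Path integral weights $G_i=\exp(-\Delta\mathcal V_i)$ with measurable $0\le\mathcal V_i\le v/h$ meet the weight condition of Assumption 1. With killing resampling, one may also include a bounded number of observations per block whose likelihoods are uniformly bounded above and below, after increasing $v$.

### 5.1 A splice by shooting

Write $F(x,\xi)$ for the final state of an Euler block with stacked noise $\xi$, and $\varphi$ for the standard Gaussian density of $\xi$. On the torus we compute $F$ in $\mathbb R^d$, using lifts of $x$ and $x'$ with $|x-x'|_\infty<1/2$. The splice fails if there are no such lifts.

Given a matrix $U$ with $d$ columns, $\mathrm{Newton}(x,x',\xi)$ runs Newton's iteration from $\theta=0$ for the equation
$$
F(x',\xi+U\theta)=F(x,\xi),\qquad\theta\in\mathbb R^d .
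$$
It returns the limit if the $i$th increment has norm at most $D2^{-i}$ for every $i$, and the Jacobian is invertible at all iterates and at the limit. Otherwise it fails. Here $D>0$ is any fixed constant.

**Algorithm 2.** Shooting splice of the segment $(x,\xi)$ to $x'$.

1. Draw a $d'\times d$ matrix $u(t)$ of independent Brownian motions. Stack the matrices $\sqrt\Delta\,u(i\Delta)$, $0\le i<h/\Delta$, to form $U$.
2. Set $\theta=\mathrm{Newton}(x,x',\xi)$ and $\xi'=\xi+U\theta$. Fail if the iteration fails.
3. Fail unless $\mathrm{Newton}(x',x,\xi')=-\theta$.
4. Return $(x',\xi')$ with probability
$$
1\wedge\frac{\varphi(\xi')\,|\det(\partial_\xi F(x,\xi)U)|}{\varphi(\xi)\,|\det(\partial_\xi F(x',\xi')U)|},
$$
and fail otherwise.

The algorithm uses no knowledge of the Lie brackets. A Newton iteration costs one pass over the block with $d$ tangent vectors, and $\lceil\log_2(D/\mathrm{tol})\rceil$ iterations locate the limit to tolerance $\mathrm{tol}$. As is usual for samplers of this kind, the analysis treats the limit and the checks as exact. The next lemma is proved in Appendix C.

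**Lemma 7.** *Under Assumption 6, Algorithm 2 is a splice. For each compact $\mathcal K$ and $\eta>0$ there are $\delta,\Delta_0>0$ such that, if $\xi\sim\varphi$, $x\in\mathcal K$, $|x-x'|\le\delta$ and $\Delta\le\Delta_0$, it succeeds with probability at least $1-\eta$.*

### 5.2 Stability in mesh and horizon

When no good initial trajectory is available, we apply CPF-SBS on overlapping windows.

**Algorithm 3.** Windowed sampler with parameters $\ell$ and $j$. For $s=0,\ell,2\ell,\dots$ with $s<n$:

1. Take the model consisting of blocks $s+1,\dots,(s+2\ell)\wedge n$, started from the state $X_s$ already generated.
2. Draw a trajectory from its prior and apply $j$ sweeps of CPF-SBS.
3. Append blocks $s+1,\dots,(s+\ell)\wedge n$ of the result to the output.

Our main result is proved in Appendix D.

**Theorem 8.** *Suppose that Assumption 6 holds, fix $N\ge2$ and $h,v,D>0$, and use the shooting splice. There are $\Delta_0>0$ and $C<\infty$ such that the following hold for all $\Delta\le\Delta_0$, all $n\ge2$, all potentials and resamplings satisfying Assumption 1, and all $\eta\in(0,1/2)$.*

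*(i) On $\mathbb T^d$,*
$$
\operatorname{Var}_\pi(Pf)\le e^{-1/C}\operatorname{Var}_\pi f\qquad\text{for all }f\in L^2(\pi).
$$
*In particular, every non-constant $f\in L^2(\pi)$ has integrated autocorrelation time at most $1+4C$.*

*(ii) On $\mathbb R^d$, if $j\ge C\log^C(n/\eta)$, then for all bounded $f$ and all initial laws $\nu\ll\pi$,*
$$
|\operatorname{Cov}_\pi(f,P^jf)|\le\eta(\operatorname{osc}f)^2,\qquad\|\nu P^j-\pi\|_{\rm TV}\le\eta\,\|d\nu/d\pi\|_\infty .
$$

*(iii) For suitable $\ell$ and $j$, the output law of Algorithm 3 is within $\eta$ of $\pi$ in total variation. Its cost is at most that of $C\log(n/\eta)$ full sweeps on $\mathbb T^d$, and of $C\log^C(n/\eta)$ full sweeps on $\mathbb R^d$.*

## 6. Discussion

For the models of Theorem 8, stable backward sampling needs neither bridges nor transition densities, and two particles suffice. It also needs no uniform bound on the ratio in Algorithm 2. By contrast, unbounded importance weights used as potentials can destroy the geometric ergodicity of a CPF (Andrieu et al., 2018). Here an unfavourable ratio only postpones reconnection to another block.

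The results have several limits. The constants depend on the diffusion, the block length and $N$. They are too crude to guide tuning, and they do not show a benefit from increasing $N$. We do not prove logarithmic mixing of $P$ from an arbitrary reference, which is the reason for Algorithm 3, and we do not claim a uniform gap on $\mathbb R^d$. Unbounded potentials and hard obstacles, both of which occur in the experiments of Karppinen et al. (2024), are not covered.

## Appendix A. Validity of CPF-SBS

Let $z_k$ collect the ancestors and noises of all particles in block $k$, and let $Z=z_{1:n}$. The reference indices are not part of $Z$. Write $\operatorname{lin}(z_k,b)$ for the ancestor index and segment obtained by tracing particle $b$ through the block. We use three kernels.

- $\Phi_k(\mathbf x,dz)$ is the law of $z_k$ under the unconditional particle filter from the pool $\mathbf x$, multiplied by the product over the block of the average weights $N^{-1}\sum_aG_i(x_{i-1}^{(a)})$.
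- $\Gamma_k(\mathbf x,a,\omega;dz,b)$ is the law of $z_k$ and the final reference index in step 2 of Algorithm 1, given the initial reference index $a$ and the reference segment $\omega$.
- $\Lambda_k(\mathbf x;a,d\omega)=w_k(\omega)M_k(x^{(a)},d\omega)$.

Indices carry counting measure. Theorem 3 is part of the following lemma.

**Lemma 9.** *Run Algorithm 1 with reference $X\sim\pi$, and let $Y=\omega_{1:n}$ be its output. Then $Y\sim\pi$. Given $Y$, the index $b_0$ is uniform, and the pairs $(z_k,b_k)$ are generated in increasing order of $k$ by the composed kernels $(R_k\Gamma_k)(\mathbf x_{k-1},b_{k-1},\omega_k;\cdot)$.*

*Proof.* Consider one resampling with weights $g^{(1:N)}$ and average weight $\bar g$. Unbiasedness and shift invariance give $\mathbb P(A^{(b)}=a)=g^{(a)}/(N\bar g)$. Hence
$$
\bar g\,\mathbb P(A\in\cdot\,,\,A^{(b)}=a)=g^{(a)}N^{-1}\,\mathbb P(A\in\cdot\mid A^{(b)}=a).
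$$
Multiplying by the laws of the noises, and then over the steps of the block, yields
$$
\Phi_k(\mathbf x,dz)\,\delta_{\operatorname{lin}(z,b)}(a,d\omega)=\Lambda_k(\mathbf x;a,d\omega)\,\Gamma_k(\mathbf x,a,\omega;dz,b). \tag{2}
$$

The kernel $R_k$ is reversible with respect to $\Lambda_k$, because its flow between distinct indices is the symmetric measure
$$
N^{-1}\big(w_k(\omega)\wedge w_k(\omega')\big)\,J_k(x^{(a)},x^{(a')};d\omega,d\omega').
$$
Applying $R_k$ to $(a,\omega)$ in (2) therefore gives
$$
\Phi_k(\mathbf x,dz)\,R_k(\mathbf x,\operatorname{lin}(z,b);a,d\omega)=\Lambda_k(\mathbf x;a,d\omega)\,(R_k\Gamma_k)(\mathbf x,a,\omega;dz,b). \tag{3}
$$
In both identities, particle $b$ ends the block at $\operatorname{end}\omega$.

Multiply (2) over $k$ with $(a,b)=(b_{k-1},b_k)$, and divide by $N\beta_0(x_0)$. The right side is the law of the forward pass with $X\sim\pi$. Thus $Z$ has law $\prod_k\Phi_k/\beta_0(x_0)$, and given $Z$, the reference is the ancestral line of a uniform final particle.

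Now do the same with (3). The left side is the joint law of $Z$ and the backward pass, and the right side is the claimed description. ∎

Since $X$ and $Y$ are conditionally independent given $Z$,
$$
P^*f(Y)=\mathbb E[g(Z)\mid Y],\qquad\text{where }g(Z)=\mathbb E[f(X)\mid Z]. \tag{4}
$$
This also justifies the description of $P^*$ in Section 3.

## Appendix B. Proof of Theorem 5

In this appendix, $C<\infty$ and $\rho\in(0,1)$ depend only on the quantities listed in Theorem 5, and $C$ may change from line to line.

For $1\le s<t\le n+1$, define a sub-probability law $\nu_{s,t}$ of a pair of trajectories $(Y,Y')$ as follows. Draw $Y=\omega_{1:n}\sim\pi$ and copy its first $s-1$ segments to $Y'$. Draw segments $s,\dots,t-1$ of $Y'$ from $M_{s:t-1}(Y_{s-1},\cdot)$. If $t\le n$, draw segment $t$ from $S_t(\omega_t,Y'_{t-1};\cdot)$, discarding failures, and copy the remaining segments of $Y$. Put
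$$
\mathcal E_{s,t}(f)=\int\big(f(y)-f(y')\big)^2\nu_{s,t}(dy,dy'),\qquad\mathcal E^r(f)=\sum_{1\le t-s\le r}\mathcal E_{s,t}(f).
$$

### B.1 A coupling made of splices

**Lemma 10.** *Let $s\ge1$. Two posterior chains started from $x$ and $x'$ at the end of block $s$ can be coupled so that each has kernels $Q_k$ with respect to the joint filtration. The coupling has a stopping time $H\in\{s+1,\dots,n+1\}$ with the following properties.*

*(i) If $H\le n$, the chains agree from the end of block $H$ onwards.*

*(ii) $\mathbb P(H>s+r)\le C(L(x)+L(x'))\rho^r$ for all $r\ge0$.*

*(iii) On $\{H=t\}$, the joint law is dominated by*
$$
2^{t-s-1}\,Q_{s+1:n}(x,d\omega)\,Q_{s+1:t-1}(x',d\omega')\,S_t(\omega_t,X'_{t-1};d\omega'_t),
$$
*with later segments copied. The splice is omitted if $t=n+1$.*

*Proof.* Put $c_4=2c_1c_3^{2p}$. Suppose that the chains have not merged and enter block $k$ at $(y,y')$. Let $\bar J$ be $J_k(y,y';\cdot)/c_4$ restricted to the event that $L(y)$, $L(y')$ and $L(\operatorname{end}\omega)$ are all at most $c_3$. By Definition 2 and Assumption 4(i), its marginals are at most $Q_k(y,\cdot)/2$ and $Q_k(y',\cdot)/2$, and
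$$
\bar J(d\omega,d\omega')\le Q_k(y,d\omega)S_k(\omega,y';d\omega').
$$

Let $\bar Q$ and $\bar Q'$ be what remains of $Q_k(y,\cdot)$ and $Q_k(y',\cdot)$ after subtracting these marginals. Draw the two segments from
$$
\bar J+\frac{\bar Q\otimes\bar Q'}{1-|\bar J|},
$$
where $|\bar J|\le1/2$ is the total mass. If the first component is used, set $H=k$ and use common segments afterwards. If it is never used, set $H=n+1$. The second component lies between $1/4$ and $2$ times $Q_k(y,\cdot)\otimes Q_k(y',\cdot)$. This proves (i) and (iii).

For (ii) we follow Hairer and Mattingly (2011). Let $V_k=L(X_k)+L(X'_k)$ and $B=2c_2/(1-\gamma)$. By Jensen's inequality $Q_kL\le\gamma L+c_2$, so the conditional mean of $V_{k+m}$ at time $k$ is at most $\gamma V_k+B$.

If $H>k$ and $V_k\le K_0:=2B/(1-\gamma)$, then Assumption 4(i) and (iii), with the lower bound on the second component, show that the chains merge within $m$ blocks with probability at least $q=\varepsilon c_4^{-2m}$.

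Put $c=q/(2B)$ and $D_k=\mathbf 1(H>k)(1+cV_k)$. On $\{H>k\}$ with $k+m\le n$, the conditional mean of $D_{k+m}$ is at most
$$
\begin{cases}1-q/2+\gamma cV_k,&V_k\le K_0,\\ 1+\tfrac12(1+\gamma)cV_k,&V_k>K_0.\end{cases}
$$
Both expressions are at most $\rho_0D_k$ for a constant $\rho_0<1$. Iteration gives (ii) when $s+r\le n$. For larger $r$ the probability is zero. ∎

### B.2 A Poincaré inequality for short detours

**Lemma 11.** *For every $K\ge2$ there is an integer $1\le r\le C\log K$ such that, for all bounded $f$,*
$$
\operatorname{Var}_\pi f\le2(2c_1)^rK^{2p}\,\mathcal E^r(f)+2n(r+3)\epsilon_K(\operatorname{osc}f)^2 .
$$

*Proof.* Let $f_k=\mathbb E_\pi[f\mid\omega_{1:k}]$ and $e_k=\mathbb E_\pi(f_k-f_{k-1})^2$, so that $\operatorname{Var}_\pi f=\sum_ke_k$. With the constants of Lemma 10(ii), put $\delta=2CK\rho^r$. Choose the least $r\ge1$ with $8(r+1)\delta\le1$. It is at most a constant times $\log K$.

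Fix $s$. Let $X$ and $X'$ have law $\pi$, with the same first $s-1$ segments and conditionally independent segments in block $s$. Couple them afterwards by Lemma 10, and let $\mathcal G_k$ be the joint filtration. Put $I_k=f_k(X)-f_k(X')$. This is a martingale, with $I_n=f(X)-f(X')$ and $e_s=\frac12\mathbb EI_s^2$. Therefore
$$
I_s=\mathbb E[I_n\mathbf 1(H\le s+r)\mid\mathcal G_s]+\mathbb E[I_{s+r}\mathbf 1(H>s+r)\mid\mathcal G_s],
$$
where the second term is absent if $s+r>n$.

The event $\{L(X_s)\vee L(X_s')\le K\}$ belongs to $\mathcal G_s$ and has probability at least $1-2\epsilon_K$. On it, $\mathbb P(H>s+r\mid\mathcal G_s)\le\delta$. The Cauchy–Schwarz inequality gives
$$
e_s\le\mathbb E[I_n^2\mathbf 1(H\le s+r)]+\delta\,\mathbb EI_{s+r}^2+\epsilon_K(\operatorname{osc}f)^2 .
$$
Since $f_{s-1}(X)=f_{s-1}(X')$, we have $\mathbb EI_{s+r}^2\le4\sum_{k=s}^{s+r}e_k$.

Outside an event of probability at most $(r+2)\epsilon_K$, we have $L(X'_k)\le K$ for all $s-1\le k\le(s+r)\wedge n$. There, for $t\le s+r$, Lemma 10(iii) and Assumption 4(i) dominate the law of $(X,X')$ on $\{H=t\}$ by $(2c_1)^{t-s}K^{2p}\nu_{s,t}$. Thus
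$$
e_s\le(2c_1)^rK^{2p}\sum_{t\le s+r}\mathcal E_{s,t}(f)+4\delta\sum_{k=s}^{(s+r)\wedge n}e_k+(r+3)\epsilon_K(\operatorname{osc}f)^2 .
$$
Sum over $s$. The middle terms contribute at most $4\delta(r+1)\operatorname{Var}_\pi f\le\frac12\operatorname{Var}_\pi f$, which we move to the left side. ∎

### B.3 One sweep controls all detours

**Lemma 12.** *In the setting of Lemma 9, let $g$ be bounded and put $\bar g(Y)=\mathbb E[g(Z)\mid Y]$. For every $r\ge1$,*
$$
\mathcal E^r(\bar g)\le C^r\,\mathbb E\operatorname{Var}(g(Z)\mid Y)=C^r\big(\operatorname{Var}g(Z)-\operatorname{Var}_\pi\bar g\big).
$$

*Proof.* Put $\kappa=e^{-v}/N$, which is a lower bound for every normalised weight. Given $Z$, the backward pass is a Markov chain in decreasing $k$. For $s<t\le n+1$, redraw $b_s,\dots,b_{t-1}$ and $\omega_s,\dots,\omega_{t\wedge n}$ from their conditional law given $Z$ and the rest of the backward pass. Call the resulting trajectory $Y^{s,t}$.

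The pair $(Y,Y^{s,t})$ is exchangeable given $Z$. By the Markov property, the conditional law used to generate $Y^{s,t}$ depends only on $Y$ and
$$
\mathcal D_{s,t}=\big(\mathbf x_{s-1},b_{s-1},(z_k,b_k)_{s\le k\le t\wedge n}\big).
$$

*Step 1: the law of $(Y,Y^{s,t})$ dominates $c^{t-s}\nu_{s,t}$, where $c=\kappa^{N+3}e^{-(2N+1)v}$.*

Given $Y$, generate $Z$ as in Lemma 9. Consider the event on which:

- $R_k$ holds for $s\le k\le t\wedge n$;
- at the first step of block $s$, all offspring choose the reference as their parent;
- every other ancestor vector in blocks $s,\dots,t-1$ is a permutation.

On this event, the lowest-indexed non-reference offspring at the first step of block $s$ has a unique line of descendants through block $t-1$. This line never meets the reference index. Call it the *rival*.

Each holding has probability $1/N\ge\kappa$. At a multinomial step, the required pattern has probability at least $\kappa^{N-1}$. At any other step, shift invariance gives
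$$
\mathbb P(A\text{ is a permutation}\mid A^{(b)}=a)=\frac{\mathbb P(A\text{ is a permutation})}{N\,\mathbb P(A^{(b)}=a)}\ge e^{-(2N+1)o_i}.
$$
These bounds hold for every current pool, and the rival's noise is drawn afresh after each resampling. Hence the law of the rival's segments, restricted to the event, dominates
$$
\kappa\big(\kappa^Ne^{-(2N+1)v}\big)^{t-s}M_{s:t-1}(Y_{s-1},\cdot).
$$

The redraw is the backward chain from $b_t$, conditioned to reach $b_{s-1}$. Its law therefore dominates that of the unconditioned chain restricted to reaching $b_{s-1}$. On our event $\operatorname{lin}(z_t,b_t)=(b_{t-1},\omega_t)$, so this chain moves to the rival with a law that dominates $\kappa S_t(\omega_t,y';\cdot)$, where $y'$ is the rival's final state. If $t=n+1$, the chain instead starts from a uniform index, which is the rival with probability $1/N\ge\kappa$.

The chain then holds in blocks $t-1,\dots,s$ with probability at least $\kappa^{t-s}$. In that case it follows the rival and reaches $b_{s-1}$. Multiplying the bounds proves the claim.

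*Step 2: reduction to local conditional expectations.*

Put $\phi_{s,t}=\mathbb E[g(Z)\mid Y,\mathcal D_{s,t}]-\bar g(Y)$ and $\hat g=\mathbb E[g(Z)\mid Y,Y^{s,t}]$. By exchangeability, $\hat g$ is symmetric in its two arguments. Since $Y^{s,t}$ is conditionally independent of $Z$ given $(Y,\mathcal D_{s,t})$, we also have $\hat g-\bar g(Y)=\mathbb E[\phi_{s,t}\mid Y,Y^{s,t}]$. Thus
$$
c^{t-s}\mathcal E_{s,t}(\bar g)\le\mathbb E\big(\bar g(Y)-\bar g(Y^{s,t})\big)^2\le4\,\mathbb E\big(\hat g-\bar g(Y)\big)^2\le4\,\mathbb E\phi_{s,t}^2. \tag{5}
$$

*Step 3: the $\phi_{s,t}$ are nearly orthogonal.*

Work conditionally on $Y$. By Lemma 9, the variables generated after block $k$ depend on the past only through $\zeta_k=(\mathbf x_k,b_k)$.

With probability at least $\alpha=\kappa^N$, the kernel $R_k$ holds and all offspring at the first step of block $k$ choose the reference. Given this event, the law of $\zeta_k$ depends only on $\omega_k$. The transition kernel of $\zeta_k$ therefore has the form $\alpha\chi+(1-\alpha)\Pi$, with a fixed law $\chi$ and a Markov kernel $\Pi$. If $\psi(\zeta_k)$ is centred, then
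$$
\operatorname{Var}\mathbb E[\psi(\zeta_k)\mid\zeta_{k-1}]\le(1-\alpha)^2\,\mathbb E\,\Pi(\psi^2)(\zeta_{k-1})\le(1-\alpha)\operatorname{Var}\psi(\zeta_k).
$$

Fix $i\ge1$ and write $\phi_s=\phi_{s,s+i}$. For $s'-s\ge i+1$, iterating the last inequality gives
$$
|\langle\phi_s,\phi_{s'}\rangle|\le(1-\alpha)^{(s'-s-i-1)/2}\|\phi_s\|\,\|\phi_{s'}\|,
$$
in the conditional $L^2$ space. For the remaining pairs use the coefficient one. The row sums of these coefficients are at most $B_i=2i+3+4/\alpha$, so $\|\sum_s\phi_s\|^2\le B_i\sum_s\|\phi_s\|^2$.

Each $\phi_s$ is an orthogonal projection of $g(Z)-\bar g(Y)$. Hence
$$
\sum_s\|\phi_s\|^2=\Big\langle g(Z)-\bar g(Y),\sum_s\phi_s\Big\rangle\le\Big(\operatorname{Var}(g(Z)\mid Y)\,B_i\sum_s\|\phi_s\|^2\Big)^{1/2},
$$
that is, $\sum_s\|\phi_s\|^2\le B_i\operatorname{Var}(g(Z)\mid Y)$.

Average over $Y$ and sum (5) over $s$ and $i\le r$. This proves the lemma with the constant $4rB_rc^{-r}\le C^r$. ∎

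*Proof of Theorem 5.* Take $g$ as in (4). Then $\bar g=P^*f$, $\operatorname{Var}g(Z)\le\operatorname{Var}_\pi f$ and $\operatorname{osc}P^*f\le\operatorname{osc}f$. Lemmas 11 and 12 give
$$
\operatorname{Var}_\pi(P^*f)\le B\big(\operatorname{Var}_\pi f-\operatorname{Var}_\pi(P^*f)\big)+E\,(\operatorname{osc}f)^2,
$$
with $1+B\le K^C$ and $E\le CnK\epsilon_K$. Rearranging,
$$
\operatorname{Var}_\pi(P^*f)\le\frac B{1+B}\operatorname{Var}_\pi f+\frac E{1+B}(\operatorname{osc}f)^2,
$$
and iteration gives (1).

By Assumption 4(ii) and Jensen's inequality,
$$
\log Q_{s:t}e^L\le L+c_2/(1-\gamma). \tag{6}
$$
Markov's inequality then bounds $\epsilon_K$. If $L\le K$, then $\epsilon_K=0$ and (1) extends to $L^2(\pi)$ by density. The last claim follows because $P$ and $P^*$ have the same norm on centred functions. ∎

## Appendix C. Proof of Lemma 7

*Symmetry.* Fix $x$, $x'$ and $U$. A value returned by Newton's iteration is a root, since the increments tend to zero and the Jacobians stay bounded. Let $E$ be the Borel set of noises $\xi$ that pass steps 2 and 3, and let $E'$ be the corresponding set with $x$ and $x'$ interchanged. By step 3, the map $\mathcal T:\xi\mapsto\xi'$ is a bijection from $E$ to $E'$, whose inverse is the reverse map.

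At a successful pair, the matrices $\mathcal A=\partial_\xi F(x,\xi)U$ and $\mathcal A'=\partial_\xi F(x',\xi')U$ are invertible. By the implicit function theorem, the nearby solutions $(\xi,\theta)$ form the graph of a smooth function $\theta(\xi)$. Differentiating the equation along the columns of $U$ gives $\mathcal A'(I+(\partial_\xi\theta)U)=\mathcal A$. Hence $\xi\mapsto\xi+U\theta(\xi)$ is locally a diffeomorphism, with determinant
$$
\det(I+U\partial_\xi\theta)=\det(I+(\partial_\xi\theta)U)=\det\mathcal A/\det\mathcal A' .
$$

Countably many such graphs cover all successful pairs. We may therefore partition $E$ into countably many Borel sets, on each of which $\mathcal T$ agrees with one of these diffeomorphisms. By change of variables, $\mathcal T$ carries
$$
\min\{\varphi(\xi),\,\varphi(\xi')|\det\mathcal A/\det\mathcal A'|\}\,d\xi\quad\text{on }E
$$
to
$$
\min\{\varphi(\xi)|\det\mathcal A'/\det\mathcal A|,\,\varphi(\xi')\}\,d\xi'\quad\text{on }E'.
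$$
This is the symmetry in Definition 2, and it is preserved by averaging over $U$. On the torus, the choice of admissible lifts is immaterial by periodicity.

*Local success.* By compactness, it suffices to show that the success probability tends to one whenever $\Delta\to0$ and $x,x'\to x_*$. Construct the noises $\xi$ from one Brownian motion $W$, and put $\Xi_\Delta(y,\theta)=F(y,\xi+U\theta)$. This is the Euler scheme at time $h$ for the equation with drift $\mu+\sigma u(t)\theta$. We need two facts.

(a) The suprema of the first and second derivatives of $\Xi_\Delta$ over the unit ball around $(x_*,0)$ are bounded in probability as $\Delta\to0$.

To see this, condition on $u$, which is bounded on $[0,h]$. Each derivative of the scheme in $(y,\theta)$ solves a linear Euler recursion with bounded coefficients, forced by polynomials in derivatives of lower order. The discrete Burkholder and Gronwall inequalities bound all moments of the derivatives of orders one to three, uniformly in $\Delta$ and over the ball. The Sobolev embedding $W^{1,q}\subset C^0$ for $q>2d$, applied to the first and second derivatives, gives (a).

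(b) The matrix $\partial_\theta\Xi_\Delta(x_*,0)$ converges in probability to an almost surely invertible matrix.

Given $u$, the state and its $\theta$-derivative form the Euler scheme of the diffusion together with its variational equation. This system has locally Lipschitz coefficients of linear growth, continuous in time, so its Euler scheme converges in probability (see Gyöngy, 1998). By variation of constants, the limit is
$$
\int_0^h\mathcal J_{t,h}\,\sigma(X(t))\,u(t)\,dt,
$$
where $\mathcal J_{t,h}$ is the derivative of the stochastic flow from time $t$ to time $h$.

Under Assumption 6(i) and (ii), the Malliavin matrix $\int_0^h\mathcal J_{t,h}\sigma\sigma^{\top}(X(t))\mathcal J_{t,h}^{\top}dt$ is almost surely invertible (Nualart, 2006, Section 2.3). Thus, almost surely, $\psi(t)=e^{\top}\mathcal J_{t,h}\sigma(X(t))$ is non-zero in $L^2[0,h]$ for every vector $e\ne0$. Given $W$, the columns of the limit are independent centred Gaussian vectors. Their variance in direction $e$ is $\int_0^h|\int_t^h\psi|^2dt>0$. They are therefore almost surely linearly independent, which proves (b).

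Now fix a large $K$, and work on the event where the suprema in (a) and the norm of $\partial_\theta\Xi_\Delta(x_*,0)^{-1}$ are at most $K$. For small $\Delta$, its probability is as close to one as we wish. On the ball of radius $1/(2K^2)$ around $(x_*,0)$, the matrix $\partial_\theta\Xi_\Delta$ is within $1/(2K)$ of its value at the centre. Hence its inverse has norm at most $2K$ there, and $\Xi_\Delta$ is injective in $\theta$.

The first Newton increment is $O_K(|x-x'|)$, and each later increment is at most $K^2$ times the square of the previous one. For $x$ and $x'$ close to $x_*$, the iteration thus stays in the ball and succeeds, with $|\theta|=O_K(|x-x'|)$.

The reverse iteration solves $\Xi_\Delta(x,\theta+\vartheta)=\Xi_\Delta(x,0)$. It succeeds for the same reason, and injectivity forces $\vartheta=-\theta$. The ratio of determinants is $1+O_K(|x-x'|)$. Finally,
$$
\log\frac{\varphi(\xi')}{\varphi(\xi)}=-\theta^\top U^\top\xi-\tfrac12|U\theta|^2
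$$
tends to zero in probability, because $\|U\|^2\le h\sup_t|u(t)|^2$ and $U^\top\xi$ is conditionally Gaussian with covariance $U^\top U$. Letting $K\to\infty$ completes the proof. ∎

## Appendix D. Proof of Theorem 8

Constants in this appendix do not depend on $n$, on the potentials and resamplings allowed by Assumption 1, or on sufficiently small $\Delta$. We decrease $\Delta_0$ finitely many times. Write $M$ for the prior kernel of an Euler block.

On the torus take $L\equiv1$. On $\mathbb R^d$ the algorithms are equivariant under linear changes of coordinates. We may thus assume that the inner product in Assumption 6(iv) is Euclidean and that $\mathbb Ee^{2|X(0)|}<\infty$. Take $L(x)=(1+|x|^2)^{1/2}$.

### D.1 Prior estimates

On $\mathbb R^d$, let $x_+$ be one Euler step from $x$. Dissipativity and linear growth give $\mathbb EL(x_+)^2\le(1-\lambda\Delta)L(x)^2+C\Delta$ for small $\Delta$. Hence $\mathbb EL(x_+)\le(1-\lambda\Delta/2)L(x)+C\Delta$.

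The variable $L(x_+)$ is a $C\sqrt\Delta$-Lipschitz function of the noise. Gaussian concentration therefore gives, for $0\le a\le2$,
$$
\log\mathbb Ee^{aL(x_+)}\le a(1-\lambda\Delta/2)L(x)+C\Delta .
$$
Iterating over a block yields $\log Me^{2L}\le2\gamma_0L+C$ with $\gamma_0=e^{-\lambda h/2}$. The same bound holds for the initial draw, and it is trivial on the torus with $\gamma_0=1/2$. By Jensen's inequality, with $j=t-s+1$,
$$
\log M_{s:t}e^{2L}\le2\gamma_0^jL+C,\qquad\text{and hence}\qquad(M_{s:t}L^q)^{1/q}\le\gamma_0^jL+C_q\quad(q\ge1). \tag{7}
$$

Let $m_0=\lceil t_0/h\rceil$. For every compact $\mathcal K$ and $\delta>0$,
$$
\liminf_{\Delta\to0}\ \inf_{z,x\in\mathcal K}M^{m_0}(z,B(x,\delta))>0. \tag{8}
$$
Otherwise these probabilities would tend to zero along a sequence with $\Delta\to0$, $z\to z_*$ and $x\to x_*$. Weak convergence of the Euler scheme would then give $\mathbb P_{z_*}(X(m_0h)\in B(x_*,\delta/2))=0$. This contradicts Assumption 6(iii), which extends to later times by the Markov property.

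### D.2 A Harnack inequality for the backward functions

**Lemma 13.** *There are $C,p\ge1$ such that $\beta_k(y)\le CL(x)^pL(y)^p\beta_k(x)$ for all $x,y$ and $1\le k\le n$.*

*Proof.* Put $\eta_0=e^{-v}/4$. By (7), we can choose $q$ and then a compact sublevel set $\mathcal K$ of $L$ so that:

- $ML^q\le\eta_0L^q$ outside $\mathcal K$;
- $M(x,\mathcal K)\ge1/2$ for $x\in\mathcal K$;
- $M^j(x,\mathcal K)\ge1/2$ whenever $j\ge1$ and $\gamma_0^jL(x)\le1$.

On the torus, $\mathcal K=\mathsf X$. Define $\overline\beta_k=\sup\beta_k/L^q$ and $\underline\beta_k=\inf_{\mathcal K}\beta_k>0$. Since $e^{-v}M\beta_{k+1}\le\beta_k\le M\beta_{k+1}$,
$$
\overline\beta_k\le C\overline\beta_{k+1},\qquad\underline\beta_{k+1}\le2e^v\underline\beta_k,\qquad\underline\beta_k\le C\overline\beta_k. \tag{9}
$$

Outside $\mathcal K$ we have $\beta_k\le\eta_0\overline\beta_{k+1}L^q$. Now let $x\in\mathcal K$ and $x'\in B(x,\delta)$. A successful splice preserves the final state, and the second marginal of $J_{k+1}$ is at most $M(x',\cdot)$. Thus
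$$
\beta_k(x)\le M\beta_{k+1}(x')+\overline\beta_{k+1}\big(\mathbb P(\text{failure})\,ML^{2q}(x)\big)^{1/2}\le e^v\beta_k(x')+\eta_0\overline\beta_{k+1},
$$
once $\delta$ and $\Delta_0$ are chosen by Lemma 7. By (8), $\inf_{B(x,\delta)}\beta_k\le C\underline\beta_{k-m_0}$ for $k>m_0$. Together these bounds give
$$
\overline\beta_k\le\eta_0\overline\beta_{k+1}+C\underline\beta_{k-m_0},\qquad m_0<k<n .
$$

By (9), the ratios $r_k=\overline\beta_k/\underline\beta_{k-m_0}$ satisfy $r_k\le r_{k+1}/2+C$. Since $r_n\le e^{m_0v}$, they are uniformly bounded. Hence $\overline\beta_k\le C\overline\beta_{k+m_0}\le C\underline\beta_k$ for $k\le n-m_0$. For larger $k$ the same conclusion holds because $e^{-m_0v}\le\beta_k\le1$. We have shown
$$
\beta_k(y)\le CL(y)^q\underline\beta_k ,
$$
and (9) now also gives $\underline\beta_k\le C\underline\beta_{k+1}$.

For a lower bound, take the least $j\ge1$ with $\gamma_0^jL(x)\le1$, so that $j\le1+C\log L(x)$. If $k+j\le n$, then
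$$
\beta_k(x)\ge\tfrac12e^{-vj}\underline\beta_{k+j}\ge C^{-j}\underline\beta_k .
$$
Otherwise $\beta_k(x)\ge e^{-vj}\ge e^{-vj}\underline\beta_k$. In both cases $\underline\beta_k\le CL(x)^p\beta_k(x)$ for some $p\ge q$. ∎

### D.3 Verification of Assumption 4

For (i), the density is within a factor $e^{v(t-s+1)}$ of $\beta_t(y)/M_{s:t}\beta_t(x)$. Lemma 13 gives
$$
C^{-1}L(y)^{-p}M_{s:t}L^{-p}(x)\le\frac{M_{s:t}\beta_t(x)}{\beta_t(y)}\le CL(y)^pM_{s:t}L^p(x).
$$
Now use (7), together with $M_{s:t}L^{-p}\ge(M_{s:t}L)^{-p}$.

For (ii), part (i), the Cauchy–Schwarz inequality and (7) give $Q_ke^L\le CL^{2p}e^{\gamma_0L}$. This proves the condition with $\gamma=(1+\gamma_0)/2$.

For (iii), take $m=m_0+1$. By Lemma 7, there is a ball around the origin such that splices between any two of its points succeed with probability at least $1/2$. The permitted starting points lie in a compact set. By (8), both paths are in the ball after $m_0$ blocks with probability at least some $\iota>0$. By (7), for large $c_3$ the probability that either path has $L>c_3$ at a block boundary is at most $\iota/4$. Thus $\varepsilon=\iota/4$ works.

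The same argument, with the same constants, applies to a model consisting of any consecutive blocks started from any state. Theorem 5 therefore applies to every window of Algorithm 3 as well.

### D.4 Conclusion

*Parts (i) and (ii).* On the torus, apply Theorem 5 with $K=2$. The lag-$j$ autocorrelation is then at most $e^{-j/(2C)}$ in absolute value, and summation bounds the integrated autocorrelation time.

On $\mathbb R^d$, take $K$ in (1) to be a large multiple of $\log(n/\eta)$. For $j\ge C\log^C(n/\eta)$ we obtain $\operatorname{Var}_\pi(P^{*j}f)\le\eta^2(\operatorname{osc}f)^2$. Both claims follow from the Cauchy–Schwarz inequality, because $\operatorname{Cov}_\pi(f,P^jf)=\operatorname{Cov}_\pi(P^{*j}f,f)$ and $\nu P^j$ has density $P^{*j}(d\nu/d\pi)$.

*Part (iii).* Consider the window starting from $X_s=x$, and let $\pi'$ be its posterior. There are two sources of error.

The first comes from using only $j$ sweeps. The prior has density at most $e^{2v\ell}$ with respect to $\pi'$. By (1), the total variation error is at most
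$$
e^{2v\ell}\big(e^{-j/K^C}+C\ell Ke^{L(x)-K}\big)^{1/2}.
$$
With $K=(4v+4)\ell$ and $j=\lceil K^{C+1}\rceil$, this is at most $Ce^{L(x)-\ell}$. On the torus the second term in (1) vanishes for $K=2$, so a $j$ of order $\ell$ gives the same bound.

The second comes from truncating the horizon, and arises only if $t=s+2\ell<n$. Put $\psi=\beta_t/\beta_t(0)$, where $\beta_t$ belongs to the full model. By Lemma 13, $C^{-1}L^{-p}\le\psi\le CL^p$. On the retained blocks, $\pi(\cdot\mid X_s=x)$ has density with respect to $\pi'$ proportional to $\phi(X_{s+\ell})$, where
$$
\phi(y)=\mathbb E_{\pi'}[\psi(X_t)\mid X_{s+\ell}=y].
$$

By (6), the posterior $q$th moments of $L$ from any state $y$ are at most $C_qL(y)^q$. Lemma 10 for the window and the Cauchy–Schwarz inequality therefore give
$$
|\phi(y)-\phi(y')|\le C\big(L(y)+L(y')\big)^{p+1}\rho^{\ell/2}.
$$
By Jensen's inequality, $\mathbb E_{\pi'}\phi(X_{s+\ell})\ge C^{-1}L(x)^{-p}$. Averaging the last display over two independent copies of $X_{s+\ell}$ bounds the truncation error by $CL(x)^{2p+1}\rho^{\ell/2}$.

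The total variation distance between two sequentially generated laws is at most the sum of the distances between their conditional kernels, averaged under either law. We average under $\pi$, for which $\mathbb E_\pi e^{L(X_s)}\le C$ by (6). The total error is at most $Cn(e^{-\ell}+\rho^{\ell/2})$, which is below $\eta$ when $\ell$ is a large multiple of $\log(n/\eta)$. Each block belongs to at most two windows, so the cost is at most that of $2(j+1)$ full sweeps. ∎
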